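\documentclass[conference]{ieeeconf}
\usepackage[noadjust,sort,compress]{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Gaussian Turing Patterns and Extreme Eigenvectors\\ on Margulis Expander Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the spatial pattern created by the Turing-type instability of linear-quadratic mean field games on Gabber-Galil-Margulis expanders. On the graphexon limit, the normalized deviation field is known to converge weakly to zero. We prove that, when the Riccati discriminant is positive, every nonzero initial deviation of positive Sobolev regularity leads in distribution to the same random field, namely the Gaussian wave at a spectral edge of the $4$-regular tree. For the finite graphs with $N^2$ vertices, we prove that every normalized real eigenvector belonging to one of the $N^{o(1)}$ largest or smallest nontrivial eigenvalues converges locally to such a wave, with variance one. Hence Berry's random wave model holds at the spectral edges of an explicit family of bounded-degree expanders. A central limit theorem for sums over spheres of the underlying free group is also obtained. The main step is a dispersive estimate which combines the spectral gap with the two-ends Furstenberg inequality of Wang and Wu.
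\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory \cite{ll,hmc} has been carried to dense networks by graphons \cite{graphon} and to sparse networks by graphexons \cite{graphexon}. Zhang and Caines \cite{zc} applied the latter framework to the Gabber-Galil-Margulis expanders \cite{gg,hlw}, whose limit is an action of a free group on the torus. They showed that the limit operator has purely absolutely continuous spectrum on zero-mean functions, and they found the couplings for which a linear-quadratic game has a Turing-type instability. Since there is no eigenfunction for the instability to select, the normalized deviation field converges weakly to zero. Their simulation shows a field that looks like noise. This leaves open what the pattern is, on the limit and on the finite networks.

A candidate comes from Berry's random wave model \cite{berry}, whose analogue on regular trees was constructed by Elon \cite{elon}. Gaussian waves arise as limits of linear factors of independent variables \cite{cghv}. Backhausz and Szegedy \cite{bs} proved that eigenvectors of random regular graphs converge to Gaussian waves with variance in $[0,1]$, and He, Huang and Yau \cite{hhy} proved that the variance is one at the spectral edge. See \cite{dm,hhw} for other random graph models and for the bulk. All of these results use independent noise or the randomness of the graph. For deterministic graphs, quantum ergodicity and mixing \cite{alm,bls} control quadratic statistics of most eigenvectors, but not the distribution of their values. Bourgain's deterministic Gaussian eigenfunctions \cite{bourgain} are chosen inside large eigenspaces of the flat torus. To our knowledge, Gaussian statistics have not been proved for the extreme eigenvectors of any explicit bounded-degree expander family.

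The main contribution of this work is that the Margulis graphs produce Gaussian waves without any random input. First, every sequence of normalized real eigenvectors taken from the $N^{o(1)}$ most extreme nontrivial eigenvalues at either end of the spectrum converges locally to the edge Gaussian wave of variance one (Theorem \ref{thm:finite}). Second, if $f$ is a real zero-mean function of positive Sobolev regularity and $\cG$ is the limit operator, then every real sequence $F_i(\cG)f$ that converges weakly to zero is asymptotically Gaussian (Theorem \ref{thm:graphexon}). This contains a central limit theorem for spheres in a free group, whereas the general theorem of Bj\"orklund and Gorodnik \cite{bg} requires subexponential growth. Third, when the Riccati discriminant is positive, the Turing pattern grown from any such nonzero $f$ is the edge Gaussian wave (Theorem \ref{thm:turing}).

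The difficulty is that fourth moments can grow exponentially, so one must show by other means that the energy does not collect on a small set. We decompose the waves into tubes, use the spectral gap to show that the tubes are nearly disjoint, and then apply the incidence inequality of Wang and Wu \cite{ww1,ww2}, which rests on \cite{os,rw}. That inequality and the spectral theorem of \cite{zc} are the only non-classical results used in the proofs.

Section \ref{sec:setting} describes the graphs and the geometry of their frequencies. Section \ref{sec:dispersion} proves the dispersive estimate, and Section \ref{sec:clt} derives the Gaussian limits on the graphexon. Section \ref{sec:finite} treats the finite graphs, Section \ref{sec:mfg} returns to the game, and Section \ref{sec:conclusion} concludes.

\section{Margulis Graphs, Gaussian Waves and the Frequency Forest}\label{sec:setting}

\subsection{The Graphs and Their Graphexon Limit}

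Let $X=\mathbb{R}^2/\mathbb{Z}^2$ carry the Lebesgue measure $\nu$. The matrices
\[
T_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad T_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
freely generate a group $\Gamma$. Put $S=\{T_1^{\pm1},T_2^{\pm1}\}$ and let $|\gamma|$ be the word length. The group $\Lambda=\mathbb{Z}^2\rtimes\Gamma$ acts affinely on $V_N=(\mathbb{Z}/N\mathbb{Z})^2$. The Margulis graph $G_N$ is the Schreier graph of the maps
\[
T_1v,\quad T_1v+(1,0),\quad T_2v,\quad T_2v+(0,1)
\]
and their inverses. The average over these eight maps is denoted by $O_N$. The space $\ell^2(V_N)$ is taken with respect to the uniform probability measure, and a subscript $0$ indicates zero mean.

Let $\mathbf{e}_m(x)=e^{2\pi\mathrm{i}m\cdot x}$ and $U_\gamma f=f\circ\gamma^\top$, so that $U_\gamma\mathbf{e}_m=\mathbf{e}_{\gamma m}$. Transposition preserves $\Gamma$ and word length. The graphexon operator is $\cG=\frac14\sum_{s\in S}U_s$. By \cite[Theorem 2]{zc}, its spectrum on $L^2_0(X)$ is purely absolutely continuous and equals $[-\rho,\rho]$, where $\rho\triangleq\sqrt3/2$.

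The average of $U_\gamma$ over $|\gamma|=n$ is $\varphi_n(\cG)$, where $\varphi_n$ is the polynomial given by
\begin{equation}\label{eq:spherical}
\varphi_n(\rho\cos\theta)=3^{-n/2}\bigl(\cos n\theta+\tfrac12\cot\theta\sin n\theta\bigr).
\end{equation}
Each $U_\gamma$ has nonnegative entries in the Fourier basis. Hence every set $\Omega$ of words of length $k\ge1$ satisfies
\begin{equation}\label{eq:kesten}
\Bigl\|\sum_{\beta\in\Omega}U_\beta\Bigr\|_{\mathcal{L}(L^2_0)}\le 2k\,3^{k/2}.
\end{equation}
Throughout, $|m|$ is the maximum norm of a vector, $|E|$ is the measure of a set, and $c,C$ are positive constants that may change from line to line.

\subsection{Gaussian Waves}

\begin{definition}[Gaussian Wave \cite{elon}]
For $\lambda\in[-\rho,\rho]$, the \textit{Gaussian wave} $\Psi_\lambda$ is the centered Gaussian field on $\Gamma$ with $\mathbb{E}\Psi_\lambda(\gamma)\Psi_\lambda(\gamma')=\varphi_{|\gamma'\gamma^{-1}|}(\lambda)$.
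\end{definition}

At the edges $\lambda=\pm\rho$, the covariance at distance $n$ is $(\pm1)^n(1+n/2)3^{-n/2}$.

\begin{definition}\label{def:ag}
A bounded sequence of real functions $u_i\in L^2_0(X)$ is \textit{asymptotically Gaussian} if, for all finitely supported real $(c_\gamma)$ and every continuous probability density $h$,
\[
\int_X h\exp\Bigl(\mathrm{i}\sum_\gamma c_\gamma\,u_i\circ\gamma\Bigr)d\nu-e^{-\sigma_i^2/2}\longrightarrow0,
\]
where $\sigma_i^2=\sum_{\gamma,\gamma'}c_\gamma c_{\gamma'}\langle\varphi_{|\gamma'\gamma^{-1}|}(\cG)u_i,u_i\rangle$.
\end{definition}

This property holds for $(u_i)$ as soon as, for every $\varepsilon>0$, it holds for some $(u_i')$ with $\limsup\|u_i-u_i'\|_2\le\varepsilon$. If in addition $\|u_i\|_2\to1$ and $\|(\cG-\lambda)u_i\|_2\to0$, then for a uniform label $\alpha\in X$,
\begin{equation}\label{eq:limit}
\bigl(\alpha,(u_i(\gamma\alpha))_{\gamma\in\Gamma}\bigr)\Longrightarrow(\alpha,\Psi_\lambda).
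\end{equation}
Here and below, $\Longrightarrow$ is convergence of finite-dimensional distributions, and the wave is independent of $\alpha$.

\subsection{The Frequency Forest}

The axes and diagonals divide the plane into four open double cones
\begin{align*}
\cC_{T_1^{\pm1}}&=\{|m_1|>|m_2|,\ \pm m_1m_2>0\},\\
\cC_{T_2^{\pm1}}&=\{|m_2|>|m_1|,\ \pm m_1m_2>0\}.
\end{align*}
Each $s\in S$ maps the complement of $\overline{\cC_{s^{-1}}}$ onto $\cC_s$. For a reduced word $\beta=s_1\cdots s_k$, put $\cC_\beta=s_1\cdots s_{k-1}\cC_{s_k}$. The cones of words of equal length are disjoint, and each lies in the cones of its prefixes. Let $\Pi_\beta$ be the Fourier projection onto $\cC_\beta$. By M.~Riesz's theorem on half-plane projections, the $\Pi_\beta$ are uniformly bounded on $L^p(X)$ for each $1<p<\infty$.

A nonzero lattice point on an axis or a diagonal is called a \textit{root}. A lattice point $m\in\cC_s$ has the \textit{parent} $m^-=s^{-1}m$ and three \textit{children} $s'm$, $s'\ne s^{-1}$. A root has two children. Its other edges form a loop on the axes and a $4$-cycle on the diagonals, and they preserve the norm. Every child $m'$ of $m$ satisfies $|m|<|m'|\le3|m|$, and at least one satisfies $|m'|\ge2|m|$.

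Let $\Omega_k(s)$ be the set of the $3^k$ words $\beta$ of length $k$ such that $\beta s$ is reduced. On $\cC_s$ use the coordinates $b=\min(|m_1|,|m_2|)$ and $a=|m|-b$. They identify $\cC_s/\pm$ with the positive quadrant, and the children of $(a,b)^\top$ are its images under
\[
A_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad A_2=\begin{pmatrix}1&2\\1&1\end{pmatrix},\quad A_3=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\]
A uniform $\beta\in\Omega_k(s)$ therefore acts as a product of $k$ independent uniform factors from $\{A_1,A_2,A_3\}$.

\begin{lemma}\label{lem:cones}
Let $s\in S$ and $1\le j\le k$.
\begin{enumerate}
\item[(a)] If $\beta\in\Omega_k(s)$, then $|\beta m|\ge c\|\beta\||m|/k$ on $\cC_s$, and the angle of $\cC_{\beta s}$ is at least $c\|\beta\|^{-2}$.
\item[(b)] Except for a fraction at most $0.994^j$ of the words $\beta\in\Omega_k(s)$, the cone of the prefix of $\beta s$ of length $k+1-j$ has angle at least $c\,3.03^j\|\beta\|^{-2}$.
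\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x,y)$ be the column sums of the product representing $\beta$. Right multiplication by $A_1,A_2,A_3$ changes them to $(x,2x+y)$, $(x+y,2x+y)$, $(x+y,y)$. Thus $\max(x/y,y/x)\le2k+1$. Moreover $|\beta m|=xa+yb$, and $\|\beta\|$ is comparable to $\max(x,y)$. The slopes $b/(a+b)$ in $\cC_{\beta s}$ fill an interval of length $1/(xy)$, which is comparable to its angle. This proves (a).

Right multiplication divides this interval into three. The middle part has relative length $xy/((x+y)(2x+y))<1/5$. The square root of the relative length of a uniformly chosen part therefore has mean at most $(\sqrt{1/5}+2\sqrt{2/5})/3<0.5708$. Since $0.5708\sqrt{3.03}<0.994$, Markov's inequality over $j$ divisions gives (b).
\end{proof}

Let $m^{(n)}$ be the random descendant of $m$ obtained by choosing a uniform child $n$ times.

\begin{lemma}\label{lem:growth}
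There is $\chi>0$ such that, uniformly in $m\ne0$:
\begin{enumerate}
\item[(a)] $n^{-1}\log(|m^{(n)}|/|m|)\to\chi$ in probability;
\item[(b)] $\mathbb{E}|m^{(n)}|^{-2\sigma}\le e^{-c_\sigma n}$ for each $\sigma>0$, with $c_\sigma>0$;
\item[(c)] $\PP(R\le|m^{(n)}|<2R)\le Cn^{-1/2}$ for all $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each step the norm at least doubles with probability at least $1/3$, which gives (b). For (a) and (c) we may assume that $m$ is not a root. The Furstenberg-Kesten theorem \cite{fk} and Lemma \ref{lem:cones}(a) give (a), and (b) shows that $\chi>0$.

For (c) we use the antichain argument of Erd\H{o}s \cite{erdos}. Group the factors into blocks of four. Condition on the positions of the blocks that consist of four factors $A_2$ or four factors $A_3$, and on the values of all other blocks. Except with exponentially small probability there are at least $cn$ such positions. Since $A_2^4\ge3A_3^4$ entrywise, the choices that lead to $[R,2R)$ form an antichain. Sperner's theorem gives the bound.
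\end{proof}

\begin{definition}
The \textit{outward shift} $\cV$ is the isometry of $L^2_0(X)$ that sends $\mathbf{e}_m$ to the normalized sum of $\mathbf{e}_{m'}$ over the children $m'$ of $m$. Put $\cW\triangleq\ker\cV^*$. A function in $L^2_0(X)$ is \textit{root-free} if none of its frequencies is a root.
\end{definition}

For fixed $n$, the functions $\cV^n\mathbf{e}_m$ have disjoint Fourier supports. Hence, for every set $F$ of frequencies,
\begin{equation}\label{eq:mass}
\sum_{m\in F}|\widehat{\cV^nz}(m)|^2=\sum_m|\hat z(m)|^2\,\PP(m^{(n)}\in F).
\end{equation}

\begin{lemma}\label{lem:chains}
One has $L^2_0(X)=\bigoplus_{n\ge0}\cV^n\cW$. The space $\cW$ is an orthogonal sum of four subspaces $\cW_\tau$, each the closed span of real trigonometric polynomials. For a unit vector $w\in\cW_\tau$, the operator $4\cG$ acts on $(\cV^nw)_{n\ge0}$ by the Jacobi matrix with diagonal $(\mu_\tau,0,0,\dots)$ and off-diagonal $(b_\tau,\sqrt3,\sqrt3,\dots)$, where $(\mu_\tau,b_\tau)$ is $(0,\sqrt3)$, $(0,\sqrt2)$ or $(\pm2,\sqrt2)$.
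\end{lemma}

\begin{proof}
Every frequency has finitely many ancestors, so the isometry $\cV$ has no unitary part. A function lies in $\cW$ exactly when its coefficients sum to zero over the children of each vertex. The root-free functions in $\cW$ give the type $(0,\sqrt3)$. The functions supported on roots split into the eigenspaces of the loops and $4$-cycles, with eigenvalues $0$ and $\pm2$. The matrices follow by counting parents and children.
\end{proof}

\section{Dispersion of Outgoing Waves}\label{sec:dispersion}

If $m$ is not a root, then $\cV^n\mathbf{e}_m$ has modulus at least $3^{n/2}/2$ within distance $c(1+\sqrt2)^{-n}/|m|$ of the origin. Its $L^4$ norm therefore grows exponentially. This section shows that its $L^p$ norm nevertheless stays bounded for some $p>2$.

In the following lemma, lines of bounded slope are identified with their parameters (slope and intercept). It is the case $t=1$ of \cite[Theorem 1.5]{ww2}; see also \cite[Theorem 2.1]{ww1}.

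\begin{lemma}[Two-Ends Furstenberg Inequality \cite{ww1,ww2}]\label{lem:ww}
Fix $0<\varepsilon_2<\varepsilon_1<1$, $\varepsilon>0$ and $C_0\ge1$. Consider a $\delta$-separated set of lines with at most $C_0\sigma/\delta$ members in each disc of radius $\sigma\in[\delta,1]$. To each line attach a union $Y$ of $\delta$-discs, contained in its $\delta$-neighborhood and in the unit disc. Suppose that $|Y|\ge\lambda\delta$, and that each $\delta\times\delta^{\varepsilon_1}$ tube along the line contains at most a fraction $C_0\delta^{\varepsilon_2}$ of $Y$. Then
\[
\Bigl|\bigcup Y\Bigr|\ge c\,\delta^{\varepsilon+\varepsilon_1/2}\lambda^{1/2}\sum|Y|,
\]
where $c>0$ depends only on the fixed parameters.
\end{lemma}

\begin{proposition}\label{prop:single}
There are $p\in(2,3)$ and $c>0$ such that, for all large $k$, every $g$ with frequencies in a set $\cC_s\cap\{R\le|m|\le4R\}$ satisfies
\[
\|\cV^kg\|_p\le e^{-ck}\|g\|_p+C_k\|g\|_2,
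\]
with $C_k$ independent of $R$ and $g$.
\end{proposition}

\begin{proof}
Set
\[
D=3^k,\quad j=\lfloor k/100\rfloor,\quad K=3.03^j,\quad J=1.001^j.
\]
Then $\cV^kg=D^{-1/2}\sum_{\beta\in\Omega_k(s)}U_\beta g$. A small $\varepsilon>0$ will be fixed at the end. The symbol $\lessapprox$ denotes an inequality up to a factor $C_\varepsilon D^{C\varepsilon}$, where the constant $C$ in the exponent is absolute. We may assume that $g\ne0$ and $R\ge D^{10}$, since otherwise $\|g\|_\infty\le C_k\|g\|_2$.

Step 1. We decompose into wave packets. Divide $X$ into squares $Q$ with centers $x_Q$ and side $r=\lceil R/k^3\rceil^{-1}$. Let $\omega$ on $\mathbb{R}^2$ and $\eta$ on $\mathbb{R}$ be Schwartz functions with Fourier support in the unit ball, whose integer translates sum to one. For $x\in\mathbb{R}^2$ put
\begin{align*}
a_Q&=\sup_x|g(x)|(1+|x-x_Q|/r)^{-3},\\
g_Q(x)&=a_Q^{-1}\omega((x-x_Q)/r)\,g(x).
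\end{align*}
Each $g_Q$ decays faster than any power of $1+|x-x_Q|/r$, with uniform constants. Rapidly decaying functions are identified with their periodizations, so that $g=\sum a_Qg_Q$. The Plancherel-P\'olya inequality gives
\begin{equation}\label{eq:pp}
r^2\sum_Qa_Q^t\lessapprox\|g\|_t^t,\qquad 2\le t\le3.
\end{equation}
Let $\mathcal{Q}$ consist of the $\lfloor1/(Dr^2)\rfloor$ squares with the largest $a_Q$. By \eqref{eq:pp} the other squares have $a_Q\le C_k\|g\|_2$, so they contribute at most $C_k\|g\|_2$ pointwise.

Split $\Omega_k(s)$ into $O(k)$ classes $M\le\|\beta\|<2M$ with $M\le D$, and fix one class. For $\beta$ in this class, let $\theta$ be the direction of the major axis of the image of the unit disc under $\beta$. To $(\beta,Q)$ with $Q\in\mathcal{Q}$ attach the rectangle $T$ centered at $(\beta^\top)^{-1}x_Q$, with width $w=D^\varepsilon r/M$ along $\theta$ and length $\ell=D^\varepsilon rM$ along $\theta^\perp$. These tubes are counted with multiplicity. For $i\in\mathbb{Z}$, define packets, pieces and slabs by
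\begin{gather*}
F_T=U_\beta g_Q,\qquad F_{T,i}(x)=F_T(x)\,\eta\Bigl(\frac{Kx\cdot\theta^\perp}{rM}-i\Bigr),\\
B_{T,i}=\Bigl\{x:\Bigl|\frac{Kx\cdot\theta^\perp}{rM}-i\Bigr|\le D^\varepsilon\Bigr\}.
\end{gather*}
For coefficients $(c_Q)_{Q\in\mathcal{Q}}$, let $H=\sum_Tc_QF_T$. Divide $X$ into square \textit{cells} of side between $w/2$ and $w$, and let $\bar H$ be the cell average of $|H|$. The frequencies of $H$ are $O(RM)$ and $wRM\lessapprox1$, so convolution with a reproducing kernel gives
\begin{equation}\label{eq:cells}
\|H\|_p\lessapprox\|\bar H\|_p.
\end{equation}

Suppose now that $|c_Q|\le1$, and keep only the squares with $c_Q\ne0$. Let $E$ be their union and $A=D|E|\le1$. There are at most $A/r^2$ tubes. Steps 2--4 prove that every union $E'$ of cells satisfies
\begin{equation}\label{eq:restricted}
\int_{E'}|H|\lessapprox J^{-1}A^{1/2}|E'|^{1/2}+D^{1/30}A^{1/3}|E'|^{2/3}.
\end{equation}

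Step 2. We establish orthogonality. A frequency of $F_T$ has the form $\beta(m+\xi)$, where $m$ is a frequency of $g$ and $|\xi|\le2R/k^3$. By Lemma \ref{lem:cones}(a), both $\beta m$ and $\beta(m+\xi)$ have norm at least $cMR/k$. Their determinant is $O(R^2/k^3)$, so the angle between them is $O(M^{-2})$. The cones $\cC_{\beta s}$ are disjoint and have angle at least $cM^{-2}$. Consequently each frequency occurs for $O(1)$ words. For a fixed word we use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. It follows that any $n$ packets satisfy
\begin{equation}\label{eq:o1}
\Bigl\|\sum c_QF_T\Bigr\|_2^2\le Cnr^2.
\end{equation}
By Cauchy-Schwarz, any $\lessapprox J^{-2}A/r^2$ packets may thus be discarded in proving \eqref{eq:restricted}. We discard the exceptional words of Lemma \ref{lem:cones}(b). A class has $O(M^2)$ words, so we may also assume $M^2\ge D^{1/2}$.

Passing from $F_T$ to $F_{T,i}$ moves frequencies by at most $K/(rM)$, and hence turns them by $O(KM^{-2})$. The prefix cones in Lemma \ref{lem:cones}(b) are disjoint or equal, have angle at least $cKM^{-2}$, and each accounts for at most $3^j$ words. Each frequency now occurs for $O(3^j)$ words. Since $\|F_{T,i}\|_1\le Cr^2/K$, any $n$ pieces satisfy
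\begin{equation}\label{eq:o2}
\Bigl\|\sum c_QF_{T,i}\Bigr\|_2^2\le C\,3^jnr^2/K.
\end{equation}

Step 3. We use the spectral gap to separate the tubes. Let $\phi$ be the sum of the indicators of the discs of radius $CD^\varepsilon r$ about the points $x_Q\in E$. Then $\|\phi\|_1+\|\phi\|_2^2\lessapprox|E|$ and $\sum_T\mathbb{I}_{9T}\le\sum_\beta U_\beta\phi$. Applying \eqref{eq:kesten} to the zero-mean part of $\phi$ yields
\begin{equation}\label{eq:overlap}
\Bigl\|\sum_T\mathbb{I}_{9T}\Bigr\|_2\lessapprox A+A^{1/2}\le2A^{1/2}.
\end{equation}

Group the tubes according to the square, in a grid of side comparable to $\ell$, that contains their center. Separate also those closer to horizontal from those closer to vertical. After rescaling by $1/(10\ell)$, a group lies in the unit disc and its tubes have width $\delta=M^{-2}/10$.

Whenever more than $J^2\sigma/\delta$ axes of one group lie in a disc of radius $\sigma\in[\delta,1]$ in the parameter plane, remove these tubes, and repeat. After rescaling, each removed cluster lies in a set of area $O(\sigma)$. By Cauchy-Schwarz it satisfies $\|\sum\mathbb{I}_T\|_2^2\ge cJ^2\sum|T|$. Summing over clusters and using \eqref{eq:overlap}, the removed tubes have total area $\lessapprox J^{-2}A$. They may be discarded by Step 2.

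List the remaining axes of a group so that those in each dyadic square are consecutive, and sort them by their position modulo $\lceil J^2\rceil$. After a further bounded subdivision, this gives $O(J^2)$ families that satisfy the spacing hypotheses of Lemma \ref{lem:ww} with an absolute $C_0$.

Step 4. We perform a two-ends reduction, in the manner of \cite{ww1}. Let $Z_T\subset9T$ be the union of the cells of $E'$ that meet $T$. By \eqref{eq:overlap},
\begin{equation}\label{eq:z}
\sum_T|Z_T|\lessapprox A^{1/2}|E'|^{1/2}.
\end{equation}
Call $(T,i)$ \textit{heavy} if $|Z_T\cap B_{T,i}|>J^{-2}|Z_T|$, and \textit{light} otherwise. Each tube has $\lessapprox J^2$ heavy pieces. By \eqref{eq:o2}, the sum of all heavy pieces has squared norm $\lessapprox3^jJ^2A/K\le J^{-2}A$, which is acceptable in \eqref{eq:restricted}.

By rapid decay, the parts of the $|F_{T,i}|$ outside $T\cap\frac12B_{T,i}$ have a sum with supremum at most $C_\varepsilon D^{-10}$ and integral at most $C_\varepsilon D^{-10}A$. They are also acceptable. Let $Y_T$ be the union of the cells of $Z_T$ that meet $\frac12B_{T,i}$ for some light $(T,i)$. What remains of $\int_{E'}|H|$ is at most $C\sum_T|Y_T|$.

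By \eqref{eq:z}, we may omit the tubes with $|Y_T|\le J^{-1}|Z_T|$. Consider any other tube. Since $K\le D^{0.011}$ and $M^2\ge D^{1/2}$, the set $Y_T$ lies in the union of the light slabs. A disc of radius $\ell/K$ meets $\lessapprox1$ slabs of $T$, so it contains a fraction $\lessapprox J^{-1}$ of $Y_T$. Take $\varepsilon_1=0.03$. From $D^{-2}/10\le\delta\le D^{-1/2}$ we get $\delta^{\varepsilon_1}=o(1/K)$. Thus, for small $\varepsilon$, the non-concentration hypothesis of Lemma \ref{lem:ww} holds with an absolute $\varepsilon_2>0$. Replacing cells by nearby $\delta$-discs on the axes changes only absolute constants.

Fix one of the $O(k)$ dyadic values $\lambda$ of $|Y_T|/|T|$, and let $I$ be the corresponding part of $\sum|Y_T|$. Apply Lemma \ref{lem:ww} to each family of Step 3. The groups have bounded overlap, so
\[
I\lessapprox J^2D^{0.03}\lambda^{-1/2}|E'|.
\]
Also $I\lessapprox\lambda A$. Hence $I^3\lessapprox J^4D^{0.06}A|E'|^2$, and \eqref{eq:restricted} follows.

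Step 5. We interpolate. Put $x=|E'|/|E|$. The bound $|H|\le CD$, together with \eqref{eq:o1} and \eqref{eq:restricted}, shows that for small $\varepsilon$ the quantity $D^{-1/2}|E|^{-1}\int_{E'}\bar H$ is at most
\[
C_\varepsilon\min\bigl\{D^{1/2}x,\ x^{1/2},\ D^{-c_1}x^{1/2}+D^{-1/8}x^{2/3}\bigr\},
\]
with an absolute $c_1\in(0,1/12]$. Use the first bound for $x\le D^{-2}$, the second for $x\ge D^{1/4}$, and the third in between. For $0<\vartheta\le c_1/4$ this gives $C_\varepsilon D^{-\vartheta/4}x^{1/2+\vartheta}$.

The level sets of $\bar H$ are unions of cells. Give each square the mass $r^2$. The sublinear map $(c_Q)\mapsto D^{-1/2}\bar H$ is then of restricted weak type at the exponent $(1/2-\vartheta)^{-1}$, with constant $C_\varepsilon D^{-\vartheta/4}$. Marcinkiewicz interpolation \cite[Chapter V]{sw} between $\vartheta=c_1/8$ and $\vartheta=c_1/4$ gives strong type $(p,p)$ for $1/p=1/2-c_1/6$, with norm at most $C_\varepsilon D^{-c_1/32}$. Take $c_Q=a_Q$, use \eqref{eq:pp} and \eqref{eq:cells}, sum over the classes, and choose $\varepsilon$ small.
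\end{proof}

Fix this $p$. Let $P_j$, $j\ge0$, be smooth Littlewood-Paley projections with real even symbols supported in $2^{j-1}\le|m|\le2^{j+1}$, and define
\[
\|z\|_*\triangleq\Bigl(\sum_j\|P_jz\|_p^2\Bigr)^{1/2}.
\]
The Littlewood-Paley inequality gives $\|z\|_p\le C\|z\|_*$ for zero-mean $z$.

\begin{theorem}\label{thm:dispersion}
Every root-free $z$ satisfies
\begin{equation}\label{eq:ly}
\|\cV^nz\|_*\le Ce^{-cn}\|z\|_*+C\|z\|_2,\qquad n\ge0.
\end{equation}
If $n_0\ge1$ and the functions $w_n\in\cW$ have frequencies in $|m|\le R$, then
\begin{equation}\label{eq:lambdap}
\Bigl\|\sum_{n\ge n_0}\cV^nw_n\Bigr\|_*\le C(1+Re^{-cn_0})\Bigl(\sum_n\|w_n\|_2^2\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:single} to each $\Pi_sP_jz$. Its image under $\cV^k$ occupies $O(k)$ dyadic scales starting near $j$. For one large fixed $k$ we obtain
\begin{equation}\label{eq:half}
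\|\cV^kz\|_*\le\tfrac12\|z\|_*+C\|z\|_2.
\end{equation}
On root-free functions $\cV=3^{-1/2}\sum_sU_s(I-\Pi_{s^{-1}})$, which is bounded for $\|\cdot\|_*$. Iteration proves \eqref{eq:ly}.

For \eqref{eq:lambdap}, it suffices to consider finite sums with $\sum\|w_n\|_2^2=1$. Put $Z_l=\sum_{n\ge n_0}\cV^nw_{n+lk}$, so that $\|Z_l\|_2\le1$. The difference $Z_l-\cV^kZ_{l+1}$ consists of $k$ terms. Each has norm at most $C(1+Re^{-cn_0})$, by \eqref{eq:ly} and the elementary bound $\|\cV w_n\|_*\le CR$. Now \eqref{eq:half} and downward induction on $l$ bound $\|Z_0\|_*$.
\end{proof}

\section{Gaussian Limits on the Graphexon}\label{sec:clt}

The next proof follows the classical route from lacunary series \cite{sz} to martingales. Theorem \ref{thm:dispersion} supplies the Lindeberg condition, and the spectral gap makes the conditional variance asymptotically constant.

\begin{proposition}\label{prop:clt}
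Let $z_i$ be real and root-free, with $\sup_i\|z_i\|_*<\infty$. If $n_i\to\infty$, then $u_i=\cV^{n_i}z_i$ is asymptotically Gaussian.
\end{proposition}

\begin{proof}
We omit the index $i$. Fix $l\ge1$ and a real combination $Y=\sum_{|\gamma|\le l}c_\gamma U_\gamma u$. Constants may depend on these data.

Step 1. We compute the covariance. For $|\gamma|\le l=|\beta|$, put $b=|\gamma^{-1}\beta|-l\in[-l,l]$. Multiplication by $\gamma^{-1}$ changes the length of every word with prefix $\beta$ by $b$. Hence, for $n>2l$,
\begin{equation}\label{eq:busemann}
U_\gamma\cV^nz=\sum_{|\beta|=l}3^{-b/2}\,\Pi_\beta\cV^{n-b}z.
\end{equation}
The operator $\cV^{*n}\Pi_\beta\cV^n$ is the Fourier multiplier $\PP(m^{(n)}\in\cC_\beta)$. The successive letters form an irreducible, aperiodic and doubly stochastic chain on $S$, so this multiplier tends to $1/(4\cdot3^{l-1})$ uniformly. The number of $\beta$ with a given $b$ depends only on $|\gamma|$. Thus $\langle U_\gamma u,u\rangle$ depends only on $|\gamma|$, up to $o(1)$, and averaging over a sphere gives
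\[
\langle U_\gamma u,u\rangle=\langle\varphi_{|\gamma|}(\cG)u,u\rangle+o(1)
\]
for every fixed $\gamma$. It remains to show that $\int he^{\mathrm{i}Y}d\nu-e^{-\|Y\|_2^2/2}\to0$.

Step 2. We separate directions and scales. By \eqref{eq:busemann}, $Y=\sum_{|\beta|=l}\Pi_\beta\cV^{n-l}z_\beta$ with real root-free $z_\beta$ and $\|z_\beta\|_*\le C$. Let $k=\lfloor n^{1/7}\rfloor$. Among the cones of words of length $k$, eight are adjacent to an axis or a diagonal. Remove these from the Fourier support of $\cV^{n-l-k}z_\beta$, and call the result $y_\beta$. By \eqref{eq:mass} the squared $L^2$ loss is $O(3^{-k})$. By \eqref{eq:ly}, $\|y_\beta\|_*\le C$.

Divide the indices in $y_\beta=\sum_jP_jy_\beta$ into consecutive groups of $k^2$. Delete every $k$-th group, choosing one offset for all $\beta$ so that the squared loss is $O(1/k)$. By Lemma \ref{lem:growth}(c), each block between deleted groups has squared norm $O(k^3n^{-1/2})=o(1)$. Delete also the initial block and a tail of norm $o(1)$. Denote the finitely many remaining blocks by $y_{\beta,q}$, and put
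\[
Y_q=\sum_{|\beta|=l}\Pi_\beta\cV^ky_{\beta,q}.
\]
Then $\|Y-\sum_qY_q\|_2\to0$ and $\max_q\|Y_q\|_2\to0$. By \eqref{eq:ly},
\begin{equation}\label{eq:blocks}
\sum_q\|Y_q\|_p^2\le C\sum_{\beta,q}\|y_{\beta,q}\|_*^2\le C.
\end{equation}
There are radii $R_q\ge2^{k^2-1}$ such that the frequencies of $Y_q$ satisfy
\begin{equation}\label{eq:gaps}
R_q\le|m|\le2^{-k^2+Ck}R_{q+1}.
\end{equation}

Step 3. We show that the energy of $Y_q$ is evenly distributed. Write
\[
Y_q=3^{-k/2}\sum_{|\beta'|=k}U_{\beta'}f_{\beta'},\qquad f_{\beta'}=(I-\Pi_{s^{-1}})y_{\beta,q},
\]
where $\beta$ is the prefix of $\beta'$ of length $l$ and $s$ is its last letter. The frequencies of $U_{\beta'}f_{\beta'}$ lie in $\cC_{\beta'}$ and avoid its two outermost subcones of word length $2k$. By Lemma \ref{lem:cones}(a), the product of two different terms has frequencies only in $|m|\ge\kappa R_q$, where $\kappa=c\,81^{-k}$.

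Let $\xi$ be a symmetric random vector with finite variance, whose law has Fourier support in $|m|<1$. Let $\xi_q$ be independent, with the law of $\xi/(\kappa R_q)$, and put $K_qf(x)=\mathbb{E}f(x+\xi_q)$. Then $K_qY_q=0$ and
\[
K_q(Y_q^2)=K_q\Bigl(3^{-k}\sum_{\beta'}U_{\beta'}(f_{\beta'}^2)\Bigr).
\]
Only a bounded number of distinct functions $f_{\beta'}$ occur. For any set $\Omega$ of words of length $k$, the operator $f\mapsto3^{-k}\sum_{\beta'\in\Omega}U_{\beta'}(f-\int f)$ is uniformly bounded on $L^1$. Interpolating with \eqref{eq:kesten}, its norm on $L^{p/2}$ is at most $Ce^{-ck}$. Together with \eqref{eq:blocks}, this gives
\begin{equation}\label{eq:variance}
\sum_q\bigl\|K_q(Y_q^2)-\|Y_q\|_2^2\bigr\|_1\le Ce^{-ck}.
\end{equation}

Step 4. Let $x$ have density $h$ and be independent of the $\xi_q$. Put $x_q=x+\xi_1+\dots+\xi_q$. Each $x_q$ has density at most $\sup h$, also conditionally on all the shifts. The variables $Y_q(x_q)$ are martingale differences. By \eqref{eq:variance}, the sum of their conditional variances is $\|Y\|_2^2+o(1)$ in $L^1$. For $2<t<p$, H\"older's inequality gives $\max_q\|Y_q\|_t\to0$, so $\sum_q\|Y_q\|_t^t\to0$ by \eqref{eq:blocks}. This implies the Lindeberg condition. Along subsequences on which $\|Y\|_2$ converges, the martingale central limit theorem \cite[Corollary 3.1]{hh} applies. Therefore
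\[
\mathbb{E}\exp\Bigl(\mathrm{i}\sum_qY_q(x_q)\Bigr)-e^{-\|Y\|_2^2/2}\to0.
\]
Let $\bar x$ be the last of the $x_q$. Parseval's identity in $x$ and \eqref{eq:gaps} give
\[
\mathbb{E}\Bigl|\sum_q\bigl(Y_q(x_q)-Y_q(\bar x)\bigr)\Bigr|^2\le C\kappa^{-2}4^{-k^2+Ck}\to0.
\]
Since $\kappa R_1\to\infty$, the density of $\bar x$ tends uniformly to $h$. This completes the proof.
\end{proof}

\begin{theorem}\label{thm:graphexon}
Let $f\ne0$ be a real zero-mean function in the Sobolev space $H^\sigma(X)$ for some $\sigma>0$. Then its spectral measure for $\cG$ has support $[-\rho,\rho]$. If $F_i$ are bounded real Borel functions and $u_i=F_i(\cG)f$ converges weakly to zero, then $(u_i)$ is asymptotically Gaussian.
\end{theorem}

\begin{proof}
Write $f=\sum_{\tau,n}\cV^nw_{\tau,n}$ with $w_{\tau,n}\in\cW_\tau$. By Cauchy-Schwarz and Lemma \ref{lem:growth}(b),
\[
\|w_{\tau,n}\|_2^2\le\|\cV^{*n}f\|_2^2\le e^{-c_\sigma n}\sum_m|m|^{2\sigma}|\hat f(m)|^2.
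\]
By Lemma \ref{lem:chains}, $\cV^nw=\pi_{\tau,n}(\cG)w$ on $\cW_\tau$, where the $\pi_{\tau,n}$ are the orthonormal polynomials of a probability measure $\nu_\tau$. Its support is $[-\rho,\rho]$, because the Jacobi matrix is a finite-rank perturbation of the constant one and $\|\cG\|_{\mathcal{L}(L^2_0)}=\rho$. Thus $L^2_0(X)$ is identified with $\bigoplus_\tau L^2(\nu_\tau;\cW_\tau)$. The operator $\cG$ becomes multiplication by $\lambda$, and $f$ has components
\[
f_\tau(\lambda)=\sum_n\pi_{\tau,n}(\lambda)w_{\tau,n}.
\]
For $n\ge2$ one has the Chebyshev recursion $\pi_{\tau,n+1}+\pi_{\tau,n-1}=(2\lambda/\rho)\pi_{\tau,n}$. The exponential decay of $w_{\tau,n}$ therefore makes $f_\tau$ analytic near $[-\rho,\rho]$. Each $f_\tau$ vanishes identically or has finitely many zeros on this interval, which proves the first claim.

After these zeros are divided out, a nonzero $f_\tau$ is continuous and nowhere zero. Its normalized values therefore form a precompact set. Given $\varepsilon>0$, there is an orthogonal projection $Q_\tau$ onto the span of finitely many real trigonometric polynomials in $\cW_\tau$ such that
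\[
\|(I-Q_\tau)f_\tau(\lambda)\|_2\le\varepsilon\|f_\tau(\lambda)\|_2,\qquad|\lambda|\le\rho.
\]
The components of $u_i$ are $F_if_\tau$. Applying $Q_\tau$ to them changes $u_i$ by at most $\varepsilon\|u_i\|_2$, and produces a function $\sum_n\cV^nw^i_n$ whose coefficients lie in a fixed finite-dimensional space of trigonometric polynomials. Weak convergence gives $w_n^i\to0$ for each $n$. Choose $n_i\to\infty$ so slowly that the terms with $n\le n_i$ have total norm $o(1)$. The remaining sum is $\cV^{n_i}z_i$, where $\|z_i\|_*$ is bounded by \eqref{eq:lambdap}. Proposition \ref{prop:clt} applies, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor:spheres}
Let $f$ be as in Theorem \ref{thm:graphexon}, and put $S_n=\sum_{|\gamma|=n}f\circ\gamma$. Then $S_n/\|S_n\|_2$ converges in distribution to the standard normal law.
\end{corollary}

\begin{proof}
The function $S_n$ is a positive multiple of $f_n=3^{n/2}\varphi_n(\cG)f$. The spectral measures are absolutely continuous. By \eqref{eq:spherical} and the Riemann-Lebesgue lemma, $\liminf\|f_n\|_2>0$, and $\langle f_n,g\rangle\to0$ whenever $g$ has compact spectral support in $(-\rho,\rho)$. Such $g$ are dense in $L^2_0(X)$, so $f_n/\|f_n\|_2$ converges weakly to zero. Apply Theorem \ref{thm:graphexon}.
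\end{proof}

\section{Extreme Eigenvectors of the Finite Graphs}\label{sec:finite}

Strong operator convergence gives no information on individual eigenvectors of $O_N$. We show by an energy comparison that the extreme ones have the form required in Proposition \ref{prop:clt}. Fix a sign $\varsigma=\pm1$, and define $L\triangleq\chi^{-1}\log N$ and
\begin{align*}
\cE_N(\psi)&\triangleq4\langle(\rho-\varsigma O_N)\psi,\psi\rangle,\\
\cE(u)&\triangleq4\langle(\rho-\varsigma\cG)u,u\rangle.
\end{align*}

\subsection{Comparison of the Energies}

Expanding the squares shows that
\begin{equation}\label{eq:treeform}
\cE(u)=\sum_{m}\bigl|3^{1/4}\hat u(m)-\varsigma3^{-1/4}\hat u(m^-)\bigr|^2+\mathcal{R}(\hat u).
\end{equation}
The sum runs over the non-roots. The form $\mathcal{R}$ has the positive definite matrix $(4/\sqrt3)I-\varsigma A_C$ on each loop or $4$-cycle of roots, where $A_C$ is its adjacency matrix. If $u=\sum_n\varsigma^n\cV^nw_n$ with $w_n\in\cW$, Lemma \ref{lem:chains} also gives
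\begin{equation}\label{eq:chainform}
\cE(u)=\sqrt3\sum_{n\ge1}\|w_{n+1}-w_n\|_2^2+\mathcal{B}(w_0,w_1).
\end{equation}
On $\cW_\tau$, the form $\mathcal{B}$ has diagonal entries $2\sqrt3-\varsigma\mu_\tau$ and $\sqrt3$, and off-diagonal entry $-b_\tau$. It is positive definite for all four types.

Represent frequencies modulo $N$ in $(-N/2,N/2]^2$, and write $\psi\in\ell^2_0(V_N)$ as
\begin{equation}\label{eq:gauge}
\psi(v)=\sum_{m\ne0}y(m)\,\mathbf{e}_m\Bigl(\frac{v+(1/4,1/4)}{N}\Bigr).
\end{equation}
Let $\cE^\eta(y)$ be the sum of those terms of \eqref{eq:treeform}, evaluated on $y$, that involve only frequencies $|m|\le\eta N$. The following lemma refines the weighted Fourier argument of Jimbo and Maruoka \cite{jm,hlw}.

\begin{lemma}\label{lem:hardy}
For $\psi\in\ell^2_0(V_N)$ and $0<\eta<1/6$,
\begin{align}
\cE_N(\psi)&\ge c\sum_m(|m|/N)^2|y(m)|^2,\label{eq:hardy}\\
\cE_N(\psi)&\ge\cos(\pi\eta)\,\cE^\eta(y).\label{eq:compare}
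\end{align}
\end{lemma}

\begin{proof}
Put $(x_1,x_2)=m/N$. In the basis \eqref{eq:gauge}, $4O_N$ is a weighted adjacency operator. An edge that fixes $x_1$ joins points with second coordinates $z\pm|x_1|$ modulo $1$, and its weight has modulus $\cos\pi x_1$. The same holds with the coordinates exchanged. Because $1+e^{2\pi\mathrm{i}x_1}=2e^{\pi\mathrm{i}x_1}\cos\pi x_1$, the shift in \eqref{eq:gauge} makes the weight nonnegative whenever no reduction modulo $N$ occurs.

Define $\omega$ on $\mathbb{R}/\mathbb{Z}$ by $\omega=\sqrt3$ on $(0,3/8)$, $\omega=6/5$ on $[3/8,1/2)$, $\omega(0)=\omega(1/2)=1$, and $\omega(-z)=1/\omega(z)$. Complete the square on each edge, assigning the factor $\omega(z)^{\pm1}$ to the endpoint $z\pm|x_1|$. This writes $\cE_N(\psi)$ as a sum of nonnegative edge terms plus $\sum_m(2\sqrt3-\Phi)|y(m)|^2$, where
\begin{align*}
\Phi={}&\cos(\pi x_1)\bigl[\omega(x_2+|x_1|)^{-1}+\omega(x_2-|x_1|)\bigr]\\
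&+\cos(\pi x_2)\bigl[\omega(x_1+|x_2|)^{-1}+\omega(x_1-|x_2|)\bigr].
\end{align*}
By symmetry assume $0\le x_1\le x_2\le1/2$, and put $t=x_1+x_2>0$ and $a=1/\omega(t)$. Since $1\le\omega(x_2-x_1)\le\sqrt3$ and $\cos\pi x_1\ge\cos\pi x_2$,
\[
\Phi\le\bigl|(a+\sqrt3)e^{\pi\mathrm{i}x_1}+(a+1/\sqrt3)e^{-\pi\mathrm{i}x_2}\bigr|.
\]
Thus $\Phi^2\le\frac43+4\Theta$, where
\[
\Theta=(a+\sqrt3)(a+1/\sqrt3)\cos^2(\pi t/2).
\]
For $t<3/8$, one has $\Theta=\frac83\cos^2(\pi t/2)$. On $[3/8,1/2)$, $[1/2,5/8]$ and $(5/8,1]$, the number $a$ is at most $5/6$, $6/5$ and $\sqrt3$. Hence $\Theta$ is at most $2.51$, $2.61$ and $2.47$, all less than $8/3$. Therefore $\Phi^2\le12-ct^2$, which proves \eqref{eq:hardy}.

In the region $|m|\le\eta N$, the factor $\sqrt3$ is assigned to each child and $1/\sqrt3$ to its parent. If the cosines are replaced by $1$, the edge and vertex terms of this region sum to $\cE^\eta(y)$. Restoring the cosines multiplies the edge terms by at least $\cos\pi\eta$ and does not decrease the nonnegative vertex terms. This proves \eqref{eq:compare}.
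\end{proof}

\begin{lemma}\label{lem:trial}
Let $j_N=N^{o(1)}$ be positive integers. The $j_N$ smallest eigenvalues of $\cE_N$ on $\ell^2_0(V_N)$ are at most $(\sqrt3\pi^2+o(1))L^{-2}$.
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$ and let $L'=\lfloor(1-3\varepsilon)L\rfloor$. For $1\le j\le j_N$, put $w(x)=\sqrt2\cos(2\pi jx_1)$ and
\[
u=\sqrt{2/L'}\sum_{n=1}^{L'}\varsigma^n\sin\bigl(\pi(n-1)/L'\bigr)\cV^nw.
\]
Then $\|u\|_2=1$, and $\cE(u)\le\sqrt3\pi^2/L'^2$ by \eqref{eq:chainform}. By Lemma \ref{lem:growth}(a), the part of $u$ at frequencies above $N^{1-2\varepsilon}$ has norm $o(1)$, uniformly in $j$.

Multiply $\hat u$ by the cutoff that equals $1$ below $N^{1-2\varepsilon}$, equals $0$ above $N^{1-\varepsilon}$, and is affine in $\log|m|$ in between. It varies by $O(1/(\varepsilon L))$ along an edge. By \eqref{eq:treeform} and the triangle inequality, $\cE^{1/2}$ increases by at most $o(1/L)$.

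The resulting $j_N$ functions have frequencies in different orbits, so they are orthogonal for both the norm and $\cE$. Use their coefficients as $y$ in \eqref{eq:gauge}. On their span, $\cE_N$ and $\cE$ differ by $O(N^{-2\varepsilon})\|y\|^2$. The min-max principle gives the claim, since $\varepsilon$ is arbitrary.
\end{proof}

\subsection{The Random Wave Limit}

\begin{theorem}\label{thm:finite}
Let $j_N=N^{o(1)}$, and let $\psi_N\in\ell^2_0(V_N)$ be any real unit eigenvector of $O_N$. Suppose that its eigenvalue is among the $j_N$ largest on $\ell^2_0(V_N)$ if $\varsigma=1$, or among the $j_N$ smallest if $\varsigma=-1$, counted with multiplicity. For a uniform vertex $v\in V_N$, as $N\to\infty$,
\[
\bigl(v/N,(\psi_N(gv))_{g\in\Lambda}\bigr)\Longrightarrow\bigl(\alpha,(\Psi_{\varsigma\rho}(\gamma_g))_{g\in\Lambda}\bigr),
\]
where $\gamma_g\in\Gamma$ is the linear part of $g$. In particular, the empirical distribution of the entries of $\psi_N$ converges to the standard normal law.
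\end{theorem}

\begin{proof}
By Lemma \ref{lem:trial}, $\cE_N(\psi_N)\le(\sqrt3\pi^2+o(1))L^{-2}$.

Step 1. We transfer $\psi_N$ to the torus. Let $\eta=L^{-1/10}$ and $H=\lceil L^{1/2}\rceil$. By \eqref{eq:hardy},
\begin{equation}\label{eq:high}
\sum_{|m|>\eta N}|y(m)|^2\le C\eta^{-2}L^{-2}.
\end{equation}
Call a non-root $m$ an \textit{exit} if $|m^-|\le\eta N<|m|$. Put $\hat u=y$ on $|m|\le\eta N$ and on the exits. At the descendants $d$ generations below an exit $m$, put
\[
\hat u=\varsigma^d3^{-d/2}(1-d/H)_+\,y(m),
\]
and put $\hat u=0$ elsewhere. Each exit adds $\sqrt3|y(m)|^2/H$ to \eqref{eq:treeform} through its descendants, and at most $H|y(m)|^2$ to the squared norm. Apply \eqref{eq:high}, and \eqref{eq:compare} with $3\eta$. The real function $u$ has frequencies in $|m|\le N^{1+o(1)}$, and
\begin{equation}\label{eq:energy}
\|u\|_2\to1,\qquad\cE(u)\le(\sqrt3\pi^2+o(1))L^{-2}.
\end{equation}
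In particular $\|(\cG-\varsigma\rho)u\|_2\to0$.

Step 2. We determine the profile of $u=\sum_n\varsigma^n\cV^nw_n$. If $\varepsilon>0$ and $n'=\lceil(1+\varepsilon)L\rceil$, then \eqref{eq:mass}, duality and Lemma \ref{lem:growth}(a) give
\[
\sum_{n\ge n'}\|w_n\|_2^2=\|\cV^{*n'}u\|_2^2\to0.
\]
Let $W:[0,\infty)\to\cW$ be piecewise linear, with $W(n/L)=\sqrt L\,w_{n+1}$. By \eqref{eq:chainform} and \eqref{eq:energy}, $w_0\to0$, $W(0)\to0$ and
\[
\int_0^\infty\|W'\|_2^2\le\pi^2+o(1).
\]
The functions $W$ are therefore equicontinuous. Their mass beyond $1+\varepsilon$ vanishes for each $\varepsilon$, so $W(1)\to0$ and $\int_0^1\|W\|_2^2\to1$. Subtract the affine function with the same endpoint values and expand in a sine series on $[0,1]$. The energy bound forces all modes but the first to vanish in $H^1$. Hence there is a real unit vector $w\in\cW$, depending on $N$, such that
\begin{equation}\label{eq:profile}
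\Bigl\|u-\sum_{n\le L}a_n\cV^nw\Bigr\|_2\to0,\quad a_n=\varsigma^n\sqrt{\frac2L}\sin\frac{\pi n}{L}.
\end{equation}

Step 3. We show that $w$ has low frequency. Fix a small $\varepsilon>0$. Let $w'\in\cW$ be the part of $w$ carried by the roots of norm above $N^{2\varepsilon}$ and by the children of vertices of norm above $N^{2\varepsilon}$. Put $n_1=\lceil(1-\varepsilon)L\rceil$ and
\[
u'=\sum_{n_1\le n\le L}a_n\cV^nw'.
\]
This is the image under $\cV^{n_1}$ of a function with frequencies above $N^{2\varepsilon}$. By \eqref{eq:mass} and Lemma \ref{lem:growth}(a), all but $o(1)$ of its mass lies above $N^{1+\varepsilon/2}$, where $\hat u$ vanishes. Thus $\langle u,u'\rangle\to0$. On the other hand, \eqref{eq:profile} gives $\langle u,u'\rangle\ge c_\varepsilon\|w'\|_2^2-o(1)$. Hence $w'\to0$.

Letting $\varepsilon\to0$ slowly, we may assume in \eqref{eq:profile} that $w$ has frequencies in $|m|\le R=N^{o(1)}$. Choose $n_0\to\infty$ with $n_0=o(L)$ and $Re^{-cn_0}\le1$. The terms with $n<2n_0$ are negligible, so
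\[
\|u-\cV^{n_0}z\|_2\to0,\qquad z=\sum_{2n_0\le n\le L}a_n\cV^{n-n_0}w.
\]
By \eqref{eq:lambdap}, $\|z\|_*$ is bounded. Proposition \ref{prop:clt} now shows that $u$ satisfies \eqref{eq:limit} with $\lambda=\varsigma\rho$.

Step 4. We return to the graph. Let $u^\flat$ be the part of $u$ with $|m|\le\eta N$, so that $\|u-u^\flat\|_2\to0$. By \eqref{eq:gauge}, \eqref{eq:high} and Parseval's identity on $V_N$, the function $v\mapsto u^\flat(v/N+\xi)$ is within $o(1)$ of $\psi_N$, uniformly for $\xi=O(1/N)$. Let $\alpha$ be uniform and $v=\lfloor N\alpha\rfloor$. For fixed $g\in\Lambda$, one has $\gamma_g\alpha=gv/N+\xi$, where $gv$ is uniform and $\xi=O(1/N)$ is independent of $v$. Therefore $\psi_N(gv)-u(\gamma_g\alpha)\to0$ in $L^2$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:cut}
In Theorem \ref{thm:finite}, the sign of $\psi_N$ divides $V_N$ into two asymptotically equal parts. The fraction of edges between the parts tends to $1/6$ if $\varsigma=1$, and to $5/6$ if $\varsigma=-1$.
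\end{corollary}

\begin{proof}
The values at the ends of a uniform edge converge to standard normal variables with correlation $\varsigma\rho$. Their signs differ with probability $\arccos(\varsigma\rho)/\pi$.
\end{proof}

\begin{remark}
Some restriction on the eigenvectors is necessary. For even $N$, the function $(-1)^{v_1}$ is an eigenvector of $O_N$ with eigenvalue $1/2$, and it takes only two values.
\end{remark}

\section{Turing Patterns in Graphexon Mean Field Games}\label{sec:mfg}

In this section the letters $a,b,c,k,q,r,\gamma,\eta,\sigma$ denote the parameters of the game in \cite{zc}. The agent with label $\alpha$ has dynamics
\[
dx_t^\alpha=\bigl(ax_t^\alpha+bu_t^\alpha+c[\cG m_t](\alpha)\bigr)dt+\sigma\,dW_t^\alpha,
\]
where $m_t(\alpha)$ is the local mean state. The running cost $\frac q2(x_t^\alpha-\eta[\cG m_t](\alpha))^2+\frac r2(u_t^\alpha)^2$ is discounted at rate $\gamma$. Put $k=b^2/r$, let $\Pi>0$ solve $(2a-\gamma)\Pi-k\Pi^2+q=0$, and put $a_\gamma=a-k\Pi-\gamma/2$. The Riccati discriminant and the closed-loop generator derived in \cite{zc} are
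\begin{align*}
\Delta(\lambda)&=c^2\lambda^2+4\bigl(a_\gamma c+k(c\Pi-q\eta)\bigr)\lambda+4a_\gamma^2,\\
\mathcal{A}_{cl}(\lambda)&=\tfrac12\bigl(\gamma+c\lambda-\sqrt{\Delta(\lambda)}\bigr).
\end{align*}
Under this feedback, the deviation $e_t=m_t-\int m_t\,d\nu$ equals $\exp(t\mathcal{A}_{cl}(\cG))e_0$. With a mean field population at each vertex of $G_N$, the deviation is $e_t^N=\exp(t\mathcal{A}_{cl}(O_N))e_0^N$. A tilde denotes normalization to unit norm.

\begin{assumption}\label{assm:turing}
The discriminant is positive on $[-\rho,\rho]$, and $\mathcal{A}_{cl}(0)<0<\max_{|\lambda|\le\rho}\mathcal{A}_{cl}(\lambda)$.
\end{assumption}

\begin{theorem}\label{thm:turing}
Under Assumption \ref{assm:turing}, the maximum of $\mathcal{A}_{cl}$ on $[-\rho,\rho]$ is attained only at one endpoint $\varsigma\rho$, and the following hold.
\begin{enumerate}
\item If $e_0\ne0$ belongs to $H^s(X)$ for some $s>0$, then as $t\to\infty$,
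\[
\bigl(\alpha,(\tilde e_t(\beta\alpha))_{\beta\in\Gamma}\bigr)\Longrightarrow(\alpha,\Psi_{\varsigma\rho}).
\]
\item Suppose that $e_0^N$ is not orthogonal to the top eigenspace of $\varsigma O_N$ on $\ell^2_0(V_N)$. Then $\tilde e_t^N$ has a limit $\psi_N$ as $t\to\infty$. As $N\to\infty$, these patterns converge to the same wave $\Psi_{\varsigma\rho}$ in the sense of Theorem \ref{thm:finite}.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $z=2\mathcal{A}_{cl}(\lambda)-\gamma$ solves $(z-c\lambda)^2=\Delta(\lambda)$, an equation that is affine in $\lambda$. If one value of $z$ occurred twice, it would be a solution for every $\lambda$. The two solutions are distinct and continuous, so $\mathcal{A}_{cl}$ would be constant, contrary to Assumption \ref{assm:turing}. Thus $\mathcal{A}_{cl}$ is strictly monotone.

The spectral measure of $\tilde e_t$ is that of $e_0$, multiplied by $e^{2t\mathcal{A}_{cl}}$ and normalized. By the first claim of Theorem \ref{thm:graphexon}, it converges to the point mass at $\varsigma\rho$. Hence $\|(\cG-\varsigma\rho)\tilde e_t\|_2\to0$. Since $\varsigma\rho$ is not an eigenvalue, $\tilde e_t$ converges weakly to zero. The second claim of Theorem \ref{thm:graphexon} and \eqref{eq:limit} prove part 1.

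By \eqref{eq:hardy} for both signs, the eigenvalues of $O_N$ on $\ell^2_0(V_N)$ lie in $[-\rho,\rho]$. Monotonicity then shows that $\tilde e_t^N$ converges to the normalized projection of $e_0^N$ onto the top eigenspace of $\varsigma O_N$. Theorem \ref{thm:finite} with $j_N=1$ proves part 2.
\end{proof}

\begin{remark}
The unstable simulation of \cite{zc} uses $a=-1$, $b=r=1$, $q=2$, $\gamma=1/2$, $\eta=0$ and $c=-5$. Then $\Delta(\lambda)=25\lambda^2+25\lambda+57/4$, and Assumption \ref{assm:turing} holds with $\varsigma=-1$. In the limits of Theorem \ref{thm:turing}, the normalized deviations are standard normal, neighbors have correlation $-\sqrt3/2$, and five links out of six join agents on opposite sides of the global mean.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

This paper shows that the spectral edges of the Gabber-Galil-Margulis expanders carry Gaussian waves. They describe the $N^{o(1)}$ most extreme eigenvectors of the finite graphs. Under Assumption \ref{assm:turing}, they also describe the pattern into which the graphexon game fragments from any nonzero initial deviation of positive Sobolev regularity. The limiting law does not depend on that deviation, and it depends on the parameters of the game only through the sign $\varsigma$.

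The proofs do not cover eigenvectors in the bulk of the spectrum, or limits in which time and network size grow at comparable rates. A further question is how a nonlinear coupling saturates the instability, for which the wave found here is the natural initial condition.

\end{document}
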